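# When Must a Parallel Predictor Be Wrong? Predictive KL and the Growth of the Hidden Walk

Claude

*Autonomous unpublished manuscript*

## Abstract

A restriction on the form of a recurrent update can force poor prediction on typical data. We determine when it does in stationary Gaussian HMMs with $K$ states, orthogonal means, rare switching, and any homogeneous transition law. Consider stacks of $D$ parallel layers that each extract $B$ bits per observation, a class that includes linear recurrences and attention. Their least expected KL from the Bayes posterior is $\log v_D$, where $v_0=K$, $v_{k+1}=V(v_k/B)$, and $V(t)$ counts the states over which the hidden chain spreads in $t$ steps. The formula holds up to an additive $O(\log\log K)$ and a factor $D^2K^{o(1)}$ in $B$. For a hidden random walk of bounded degree with switch probability $K^{-o(1)}$, stacks of subpolynomial size can match Bayes exactly when balls grow at most quadratically, up to a subpolynomial factor. This is the finite form of the classical criterion for recurrence. On tori we obtain the exact threshold exponent at every fixed depth. A nonlinear recurrence with $K^{o(1)}$ bits has vanishing KL on all these graphs, and on a torus of dimension three the separation in size can be exponential. The bounds are unconditional. They concern what a model can compute and make no claim about training.

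## 1 Introduction

Linear recurrent networks and transformers can be evaluated in parallel across time because their updates have a restricted form. Much is known about the computations that this restriction excludes [2–7]. Wen, Liu, Zhou, Zeng and Su [1] showed why such results leave the statistical question open. In a Gaussian HMM with a fixed number of states and rare switches, an update can be arbitrarily far from the Bayesian one and still have vanishing predictive KL. They left three matters unresolved: a growing number of states, lower bounds for a whole class of architectures, and a criterion for when a mismatch must cost predictive loss.

We address all three in one family of models. The hidden state is the position of a dot among $K$ sites, and the dot moves rarely. Each observation is a frame of Gaussian noise whose mean is raised at the dot. One frame does not locate the dot, but $O(\log K)$ frames do.

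Our first result gives the least loss of a parallel stack in terms of how fast the hidden chain spreads. Each layer replaces a list of $v$ candidate positions by a list of about $V(v/B)$, and no layer can do substantially better.

Our second result turns this formula into a geometric criterion. Small stacks succeed when the hidden graph grows at most quadratically, and fail otherwise. On the torus $\mathbb Z_n^d$ with switch probability $q$, the bandwidth needed at fixed depth $D$ is
$$
B=q\,n^{\gamma_{d,D}+o(1)},\qquad \gamma_{d,D}=\frac{d}{1+(2/d)+\cdots+(2/d)^{D-1}}. \tag{1}
$$
As depth grows, the exponent tends to zero for $d\le2$ and to $d-2$ for $d\ge3$.

Our third result shows that a small state is not the cause of the failure. Take $d=3$ and $q=n^{-1/10}$. A nonlinear recurrence with $O(\log n)$ bits has vanishing KL. Every stack with $D^2B\le n^{0.89}$ has KL at least $\log K-O(\log\log K)$, nearly that of a uniform guess, and asymptotically forecasts the next frame no better than pure noise.

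## 2 Related Work

**Expressivity and depth.** Circuit complexity gives conditional separations between state space models and nonlinear recurrences [2, 3]. Algebraic methods give limits on exact state tracking and bounds on simulation error [4, 5]. The closest architectural result is that of Zubić, Li, Wang and Scaramuzza [6]. They turn layers into rounds of communication by summarizing a block of tokens as one affine map, and deduce lower bounds for function composition. We use their reduction in Proposition 10. Chen, Peng and Wu [7] prove communication lower bounds for transformers. These tasks have a prescribed answer. Here we bound excess log loss on a noisy stationary source, from both sides.

**Linear memory for filtering.** With a fixed number of states and rare switches, linear memories decode well [8]. For two Gaussian states they can attain the Bayes error to first order [9]. Short windows of observations predict every HMM well on average [10]. Our obstruction arises when $K$ grows and a window of frames no longer fits in the state.

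**Inference under communication limits.** Shamir [11] bounded the information that a short message carries about one unknown biased coordinate; see also [12]. Lemma 14 and the bound for recurrences in Proposition 9 are versions of his argument. Evaluating a divergence under a law with the signal removed is familiar from bandit lower bounds [13], and treating rounds one at a time is familiar from pointer chasing [14]. Our new step is to remove the signal on nested time windows whose lengths follow the spread of the hidden chain.

**Search and random walks.** Adaptivity is known to help in sparse recovery [15]. Noisy search has been studied for targets with constant or piecewise constant velocity [16, 17]. Detection of a hidden trail with unrestricted access to the data is studied in [18, 19]. Our recurrence uses the standard tracking idea of looking only near the last estimate [20]. We use the Carne–Varopoulos bound [21] and the averaging argument of Coulhon and Saloff-Coste [22]. By Varopoulos's theorem, an infinite transitive graph of finite degree is recurrent exactly when its growth is at most quadratic [23]. We know of no earlier connection between this condition and the loss of a sequence architecture.

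## 3 Problem Setup: Gaussian HMM with a Growing State Space and Parallel Stacks

Fix $\mu>0$ and put
$$
\lambda=\log K,\qquad \eta=\lambda^{-3},\qquad \Lambda=e^{(9\mu+3)\sqrt\lambda}=K^{o(1)}.
$$
All statements are for sufficiently large $K$, with $K^{-1}\le q\le\lambda^{-5}$ and any horizon $T\ge K^4$. Constants may depend on $\mu$ and on other parameters declared fixed. The letter $C$ denotes a sufficiently large constant.

**Definition 1 (Homogeneous Gaussian HMM).** Let $W$ be a stochastic matrix on $K$ sites, with zero diagonal, that is invariant under a transitive group of permutations. The chain $(S_t)_{t\ge0}$ has transition matrix $P=(1-q)I+qW$ and uniform initial law. The frames are
$$
X_t=\mu e_{S_t}+Z_t\in\mathbb R^K,
$$
where the $Z_t\sim\mathcal N(0,I)$ are independent of each other and of the chain. Let $p_T$ be the law of $S_T$ given $X_{1:T}$. The *loss* of an estimate $\hat p$ is $\mathbb E\,\mathrm{KL}(p_T\Vert\hat p)$.

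Transitivity makes $P$ doubly stochastic, so the chain is stationary.

**Definition 2 (Stacks and recurrences).** A *stack* of depth $D$ and bandwidth $B$ computes messages
$$
M_t^\ell=f_{\ell,t}(X_t,M^{<\ell})\in\{0,1\}^B,\qquad 1\le\ell\le D,\quad 1\le t\le T,
$$
where $M^{<\ell}$ contains all messages of lower layers at all times. It outputs $\hat p=g(M^{\le D},X_T)$. The maps are arbitrary and may share an independent random seed. Let $\mathcal L(D,B)$ be the infimum of the loss over such stacks.

A *recurrence with $B$ bits* computes $h_t=f(h_{t-1},X_t)\in\{0,1\}^B$ and outputs $\hat p=g(h_T)$.

A message can hold the coefficients of a linear recurrence at time $t$, or the keys and values of an attention layer. The mixing of messages across time is unrestricted. The one thing a layer cannot do is use its own state to decide what to extract from the next frame. Section 6 shows that linearity imposes this restriction when the data arrive one scalar at a time.

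## 4 Main Result and Proof Mechanism

**Definition 3 (Spread and candidate counts).** For real $t\ge0$, let $V(t)$ be the least size of a set that has mass at least $1-\eta$ under $P^{\lfloor t\rfloor}(x,\cdot)$. It does not depend on $x$. For $b>0$, define
$$
v_0(b)=K,\qquad v_{k+1}(b)=V\bigl(v_k(b)/b\bigr).
$$

**Theorem 4 (Predictive KL at every depth and bandwidth).** For every model of Definition 1 and all $D,B\ge1$,
$$
\log v_D(\Lambda D^2B)-C\log\lambda\ \le\ \mathcal L(D,B)\ \le\ \log v_D\!\left(\frac{B}{C\lambda^2}\right)+\frac C\lambda .
$$
The upper bound is attained by a causal stack.

If $v_D(\Lambda D^2B)/\lambda^4\to\infty$, then every forecast of $X_{T+1}$ by such a stack has expected $\mathrm{KL}(\text{Bayes forecast}\Vert\text{forecast})\ge\mu^2/2-o(1)$. The constant forecast $\mathcal N(0,I)$ achieves at most $\mu^2/2$.

**Theorem 5 (The quadratic growth criterion).**

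**Setting.** Let $W$ be simple random walk on a connected vertex-transitive graph of degree at most a fixed $\Delta$. Let $G(r)$ be the number of sites within distance $r$ of a given site, and put
$$
\kappa=q\max_{r\ge1}\frac{G(r)}{r^2}.
$$

**Conclusion.**

1. If $B\ge C\lambda^6\kappa$ and $D\ge\log_2K$, then $\mathcal L(D,B)\le C/\lambda$.
2. If $D^2B\le\kappa/\Lambda^2$, then $\mathcal L(D,B)\ge\log(\kappa/q)-C\log\lambda$, and the forecast bound of Theorem 4 applies.

Hence stacks with $DB=K^{o(1)}$ and vanishing loss exist if and only if $\kappa\le K^{o(1)}$.

**Theorem 6 (A small recurrence matches Bayes).** In the setting of Theorem 5, let $\rho=\lceil12\lambda/\log(1/q)\rceil$. One deterministic recurrence with $O(\lambda+G(\rho)\log\lambda)$ bits has loss $O(q\lambda^2)$ at every $T\ge K^4$. This number of bits is always $K^{o(1)}$. It is polylogarithmic on tori of fixed dimension, and it is $O(\log K)$ if $q\le K^{-c}$ for a fixed $c>0$.

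**Logical separation.** The lower bounds do not come from long memory in the source, because the last $O(\log K)$ frames locate the dot. Theorem 6 shows that they do not come from the size of the state. They come from the order in which a stack must read the data. By data processing, every upper bound above also holds for forecasts of the next frame.

**Mechanism.** Suppose the lower layers have confined the dot to $v$ candidates. A layer that watches $B$ random candidates sees it about once every $v/B$ steps. Between sightings the dot spreads over $V(v/B)$ sites, which become the next list.

The lower bound must also exclude layers that gather weak evidence from many sites at once. We construct a comparison law in which layer $\ell$ sees pure noise on a final time window, with shorter windows for higher layers. Under this law, a layer chooses what to measure without information on the recent path, so the dot is unlikely to affect its messages. This makes the comparison law close to the true one. A recurrence escapes the argument by finding the dot once and then following it.

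**Scope.** Table 1 lists the classes of hidden chains to which each result applies.

*Table 1. Summary of results.*

| Object | Hidden chain | Status |
|---|---|---|
| Loss of stacks | every homogeneous chain | proved, up to the stated slack |
| Growth criterion and small recurrence | transitive graphs of bounded degree | proved |
| Threshold exponent | tori, every fixed depth | proved exactly |
| Dependence on $D^2B$ | graphs of small diameter | proved sharp |
| Outcome of training | any | not claimed |

## 5 Specialization to Tori, Expanders, and Symmetric Switching

**Corollary 7 (Exact exponents on tori).** Fix $d$ and let the graph be $\mathbb Z_n^d$, so that $K=n^d$.

1. Fix $D$ and suppose $B/q=n^{\beta+o(1)}$. Put $x_0=1$ and $x_{k+1}=\min\{1,\max\{0,(dx_k-\beta)/2\}\}$. Then $\mathcal L(D,B)/\log K\to x_D$. With $\gamma_{d,D}$ as in (1), this limit is positive if $\beta<\gamma_{d,D}$, whereas $\mathcal L(D,B)\to0$ if $\beta>\gamma_{d,D}$.
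2. If $d\ge3$ and $D^2B\le qn^{d-2-\epsilon}$ for a fixed $\epsilon>0$, then $\mathcal L(D,B)\ge\log K-O(\log\lambda)$. Here $D$ may grow with $n$.

*Table 2. The threshold exponent $\gamma_{d,D}$.*

| | $D=1$ | $D=2$ | $D=3$ | $D\to\infty$ |
|---|---|---|---|---|
| $d=1$ | $1$ | $1/3$ | $1/7$ | $0$ |
| $d=2$ | $2$ | $1$ | $2/3$ | $0$ |
| $d=3$ | $3$ | $9/5$ | $27/19$ | $1$ |
| $d=4$ | $4$ | $8/3$ | $16/7$ | $2$ |

The factor $D^2$ in Theorem 4 cannot be replaced by a smaller power of $D$.

**Proposition 8 (Depth can count quadratically).** In the setting of Theorem 6, if $B\ge2G(\rho)$ and $D^2B\ge C\lambda^7qK$, then $\mathcal L(D,B)=O(1/\lambda)$.

If the diameter is $K^{o(1)}$, as on an expander, then $\kappa=qK^{1-o(1)}$. Theorem 5 and Proposition 8 then place the threshold at $D^2B=qK^{1+o(1)}$, for all depths and all $B\ge2G(\rho)$.

The advantage of recurrences requires local motion. It disappears for the transition law of [1].

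**Proposition 9 (Symmetric switching).** Let $W$ jump to a uniformly chosen other site. If $B\ge C(\lambda+\lambda^5qK)$, then a stack with one layer and a recurrence with $B$ bits can both attain loss $O(1/\lambda)$. If $4\Lambda D^2B\le qK$, then every stack with parameters $(D,B)$ and every recurrence with $B$ bits has loss at least $\log K-O(\log\lambda)$.

## 6 Scalar Observations and Linear Recurrences

Present each frame one entry at a time, in a fixed order. The result is a scalar Gaussian HMM whose state consists of the position of the dot and the position of the scan. The recurrence of Theorem 6 reads this sequence with $O(\log K)$ additional bits.

A *linear RNN* of depth $D$ and width $N$ has states
$$
h_i^\ell=A_i^\ell h_{i-1}^\ell+c_i^\ell\in\mathbb R^N,\qquad h_0^\ell=0 .
$$
The coefficients are arbitrary functions of $i$, the $i$th scalar, and the lower states at indices $i-1$ and $i$. The output logits are a function of the final states.

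Call the network *regular* if the following are bounded by a fixed power of $K$:

- the sizes $N$, $D$ and $T$;
- the norms of $c_i^\ell$ and of all products $A_j^\ell\cdots A_i^\ell$, for all arguments;
- the Lipschitz constants, in the states, of the coefficients and the logits.

**Proposition 10 (Transfer to linear RNNs).**

1. A regular linear RNN has loss at least $\mathcal L(D,B)-2/K$ for some $B=O(N^2D\lambda)$. If its transitions are block diagonal with blocks of size $m$, one may take $B=O(NmD\lambda)$.
2. For $B$ and $T$ polynomial in $K$, the upper bound of Theorem 4 is attained by a regular linear RNN of depth at most $D$, width $O(B\lambda^2)$, and blocks of size $O(\lambda^2)$. It is also attained by a diagonal one of depth at most $3D$ and width $O(B)$.

The growth criterion therefore holds for regular linear RNNs, whether their transitions are diagonal or dense. For blocks of polylogarithmic size, Table 2 gives the exact exponent of the width.

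## 7 Limitations

The means are orthogonal and the hidden chain is homogeneous. We give no criterion for arbitrary HMMs. In particular, the results do not cover the pairwise distinct scalar means of [1], where an observation is one number and bandwidth is not a constraint.

In the scalar presentation, the lower bound concerns the posterior of the position. It does not assert a constant gap for each scalar token. On tori, the bounds need not match when the depth is polynomial in $K$. The slack $\Lambda$ makes the results asymptotic, and we report no experiments.

## 8 Conclusion

In these HMMs, the predictive cost of parallel evaluation is set by the spread of the hidden chain. When uncertainty grows at most linearly in time, a logarithmic number of narrow layers recovers the Bayes posterior. When it grows polynomially faster, every stack of subpolynomial size has diverging loss, even on graphs where a small nonlinear recurrence has vanishing loss.

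## Appendix A. Proofs of the Main Results

Section A.1 collects facts used throughout. Sections A.2 and A.3 prove the two halves of Theorem 4. Section A.4 converts spread into volume growth, and Sections A.5 and A.6 prove the remaining statements.

### A.1 Preliminaries

Every estimate satisfies
$$
\mathbb E\,\mathrm{KL}(p_T\Vert\hat p)=\mathbb E[-\log\hat p(S_T)]-H(S_T\mid X_{1:T}). \tag{2}
$$
Given a list $\mathcal C$ of $m$ sites, mix the uniform law on $\mathcal C$ with the uniform law on all sites, with weights $1-1/K$ and $1/K$. The resulting estimate has
$$
\mathbb E[-\log\hat p(S_T)]\le\log m+2\lambda\Pr(S_T\notin\mathcal C)+2/K. \tag{3}
$$

**Lemma 11 (Monotonicity).** The function $V$ is nondecreasing, and $V(t)=1$ if $qt\le\eta$. The count $v_k(b)$ is nonincreasing in both $k$ and $b$. For $k_*=\lceil\log_2K\rceil$ and every $D$, we have $v_{k_*}(2b)\le v_D(b)$.

*Proof.* The largest mass that a law $\pi$ gives to $v$ sites is the maximum of $\langle\pi,a\rangle$ over $0\le a\le1$ with $\sum_sa_s=v$. The map $a\mapsto Pa$ preserves these constraints, so this mass cannot increase with time. Also $P^j(x,x)\ge1-qj$. These facts prove the claims on $V$, and monotonicity of $v_k(b)$ follows by induction.

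Let $v_\infty$ be the eventual value of $v_k(b)$. If $V(v/b)\ge v$, induction gives $v_k(b)\ge v$ for all $k$, so $v\le v_\infty$. Therefore $V(v/b)\le\max\{v,v_\infty\}$ for every real $v>0$. It follows that $v_{k+1}(2b)\le\max\{v_k(2b)/2,v_\infty\}$, which proves the last claim. $\square$

Divide time into *blocks* $(jw,(j+1)w]$, where $w=\lceil5\lambda/\delta^2\rceil$ and $\delta=\Pr(0<\mathcal N(0,1)<\mu/2)$. A block is *still* if $S_{jw}=\cdots=S_{(j+1)w}$. Moves occur independently with probability $q$, so a block fails to be still with probability at most $qw$. A site *fires* in a block if more than half of its $w$ entries exceed $\mu/2$.

**Lemma 12 (Block tests).** Let $\mathcal E$ be the following event: in every block within the last $K^4$ steps, no unvisited site fires, and the occupied site fires if the block is still. Then $\Pr(\mathcal E^c)\le K^{-5}$. Moreover, $H(S_T\mid X_{1:T})$ and $H(S_{T+1}\mid X_{1:T})$ are $O(q\lambda^2)$.

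*Proof.* Given the path, Hoeffding's inequality bounds the probability of each error by $e^{-2\delta^2w}\le K^{-10}$. There are at most $K^5$ tests. For the entropies, guess a site that fired in the last completed block. This guess is wrong with probability $O(qw)$, and (3) applies. $\square$

### A.2 The lower bound in Theorem 4

Put $J=\lceil2\lambda^4\rceil$.

**Lemma 13 (An unobserved interval spreads the state).** For integers $a,\tau\ge0$ there is an event $F$, determined by $S_{a:a+J\tau}$, such that $\Pr(F^c)\le K^{-2}$ and
$$
\Pr(F,\ S_t=s\mid S_{0:a})\le J/V(\tau)\qquad\text{for all }s\text{ and all }t\ge a+J\tau .
$$

*Proof.* Write $v=V(\tau)$. For $1\le j\le J$, let $F^{(j)}$ be the event $P^\tau(S_{a+(j-1)\tau},S_{a+j\tau})\le1/v$. Let $F$ be their union.

In any row of $P^\tau$, the $v-1$ largest entries have mass less than $1-\eta$, and every other entry is at most $1/v$. Thus each $F^{(j)}$ has probability at least $\eta$ given the past, and $\Pr(F^c)\le e^{-\eta J}\le K^{-2}$.

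By definition, $\Pr(F^{(j)},S_{a+j\tau}=s\mid S_{0:a})\le1/v$ for every $s$. A doubly stochastic matrix preserves this pointwise bound at later times. Sum over $j$. $\square$

Let $\nu_\varnothing$ and $\nu_s$ be the laws $\mathcal N(0,I)$ and $\mathcal N(\mu e_s,I)$ conditioned on $[-3\sqrt\lambda,3\sqrt\lambda]^K$. They are product measures. The ratio $d\nu_s/d\nu_\varnothing$ depends only on coordinate $s$ and lies in $[1/\Gamma,\Gamma]$, where
$$
\Gamma=2e^{3\mu\sqrt\lambda+\mu^2/2},\qquad J^2\Gamma^3/\Lambda\le e^{-2\sqrt\lambda}. \tag{4}
$$
Replacing at most $\lambda K$ frames by their conditioned versions changes the joint law in total variation by at most $2\lambda K^2e^{-(3\sqrt\lambda-\mu)^2/2}\le1/K$.

Define $\phi(r)=r-1-\log r\ge0$.

**Lemma 14 (One event is informative about few sites).** If $\nu_\varnothing(A)>0$, then
$$
\sum_s\phi\!\left(\frac{\nu_s(A)}{\nu_\varnothing(A)}\right)\le\Gamma^3\log\frac1{\nu_\varnothing(A)} .
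$$

*Proof.* The ratio $r_s=\nu_s(A)/\nu_\varnothing(A)$ is the mean of $d\nu_s/d\nu_\varnothing$ under $\nu_\varnothing(\cdot\mid A)$. Hence $r_s\ge1/\Gamma$ and $\phi(r_s)\le(r_s-1)^2/r_s\le\Gamma(r_s-1)^2$.

Let $d_s$ be the KL of the $s$th marginal of $\nu_\varnothing(\cdot\mid A)$ from that of $\nu_\varnothing$. Pinsker's inequality gives $(r_s-1)^2\le\Gamma^2d_s$. Since $\nu_\varnothing$ is a product measure,
$$
\sum_sd_s\le\mathrm{KL}\bigl(\nu_\varnothing(\cdot\mid A)\Vert\nu_\varnothing\bigr)=\log\frac1{\nu_\varnothing(A)}.\qquad\square
$$

**Lemma 15 (No stack produces a short list).** Let $b=\Lambda D^2B$ and $v_k=v_k(b)$. Every list $\mathcal C$ of at most $m$ sites computed from $M^{\le D}$, $X_T$ and the seed satisfies
$$
\Pr(S_T\in\mathcal C)\le C\left(e^{-\sqrt\lambda}+Jm/v_D\right)^{1/2}.
$$

*Proof.* If $b>K$, then $v_D=1$ and there is nothing to prove. Assume $b\le K$, so that $D\le K$. Fix the seed, and suppose first that $\mathcal C$ depends only on the messages.

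*Windows.* Put $\tau_k=\lfloor v_{k-1}/b\rfloor$, so that $V(\tau_k)=v_k$. Define $a_{D+1}=T$ and
$$
a_k=a_{k+1}-J\tau_k,\qquad I_k=(a_k,a_{k+1}],\qquad1\le k\le D .
$$
The total length of these intervals is at most $DJK/b\le K$. Replace their frames by the conditioned versions, at a cost of $1/K$. Let $F_k$ be the event of Lemma 13 for $(a_k,\tau_k)$, let $F_0$ be the sure event, and put $F=\bigcap_kF_k$. Then $\Pr(F^c)\le1/K$.

*The true law.* For a transcript $M$, let $A_t^\ell$ be the set of frames $x$ such that $f_{j,t}(x,M^{<j})=M_t^j$ for all $j\le\ell$. The transcript equals $M$ exactly when $X_t\in A_t^D$ for every $t$. Given the path $S=\sigma$, the frames are independent. The law $\mathbb P_\sigma$ of the transcript is therefore generated as follows: at layer $\ell$, draw each frame afresh from its law conditioned on $A_t^{\ell-1}$, and apply $f_{\ell,t}$.

*The comparison law.* Define $\mathbb Q_\sigma$ in the same way, except that at layer $\ell$ each frame with $t>a_\ell$ is drawn from $\nu_\varnothing(\cdot\mid A_t^{\ell-1})$. A frame in $I_k$ is thus treated as noise in layers $1,\dots,k$ and correctly in later layers. The construction has two consequences.

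- (a) The law of $M^{\le\ell}$ under $\mathbb Q_\sigma$ depends only on $\sigma_{0:a_\ell}$.
- (b) For $t\in I_k$, the set $A_t^k$ is determined by $M^{<k}$ and $M_t^k$, and $M_t^k$ is drawn from noise. Its law therefore depends only on $\sigma_{0:a_{k-1}}$. For $k=1$ it does not depend on $\sigma$.

*Divergence.* For $t\in I_k$, put $r_t(s)=\nu_s(A_t^k)/\nu_\varnothing(A_t^k)$. The conditional probabilities telescope, giving
$$
\frac{\mathbb P_\sigma(M)}{\mathbb Q_\sigma(M)}=\prod_{k=1}^D\prod_{t\in I_k}r_t(\sigma_t).
$$
Given $M^{<\ell}$ with $\ell\le k$, the set $A_t^{\ell-1}$ is split into at most $2^B$ cells. The law $\mathbb Q_\sigma$ selects one in proportion to its $\nu_\varnothing$ mass. Thus $\nu_s(A_t^\ell)/\nu_\varnothing(A_t^\ell)$ is a martingale for $0\le\ell\le k$, and each selection has entropy at most $B$. Consequently,
$$
\mathbb E_{\mathbb Q_\sigma}r_t(s)=1,\qquad
\mathbb E_{\mathbb Q_\sigma}\log\frac1{\nu_\varnothing(A_t^k)}\le kB .
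$$
These relations and Lemma 14 give
$$
\mathrm{KL}(\mathbb Q_\sigma\Vert\mathbb P_\sigma)=\sum_k\sum_{t\in I_k}\mathbb E_{\mathbb Q_\sigma}\phi(r_t(\sigma_t)),
\qquad
\sum_s\mathbb E_{\mathbb Q_\sigma}\phi(r_t(s))\le\Gamma^3kB .
$$

*Averaging over the path.* For $k\ge2$, property (b) says that each $\mathbb E_{\mathbb Q_\sigma}\phi(r_t(s))$ is a function of $\sigma_{0:a_{k-1}}$. Given that part of the path, Lemma 13 bounds the probability of $F_{k-1}\cap\{S_t=s\}$ by $J/v_{k-1}$. For $k=1$, the expectation is a constant and $\Pr(S_t=s)=1/v_0$. Since $\phi\ge0$ and $F\subseteq F_{k-1}$,
$$
\mathbb E\bigl[\mathbf 1_F\,\mathrm{KL}(\mathbb Q_S\Vert\mathbb P_S)\bigr]
\le\sum_{k=1}^DJ\tau_k\cdot\frac J{v_{k-1}}\cdot\Gamma^3kB
\le\frac{J^2\Gamma^3D^2B}{b}\le e^{-2\sqrt\lambda},
$$
where the last step is (4).

By (a) and Lemma 13, the event $F_D\cap\{S_T\in\mathcal C\}$ has probability at most $Jm/v_D$ under the comparison law. Pinsker's and Jensen's inequalities now give
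$$
\Pr(S_T\in\mathcal C)\le2/K+e^{-\sqrt\lambda}+Jm/v_D. \tag{5}
$$

*The last frame.* Now let $\mathcal C$ also depend on $X_T$. Let $\Pr'$ be the experiment in which $X_T$ is replaced by independent noise. That noise can be regarded as part of the seed of a stack that ignores its last frame, so (5) holds under $\Pr'$. The likelihood ratio $d\Pr/d\Pr'=\exp(\mu X_{T,S_T}-\mu^2/2)$ has second moment $e^{\mu^2}$ under $\Pr'$. The Cauchy–Schwarz inequality completes the proof. $\square$

**Completion of the lower bound.** Apply Lemma 15 to $\{s:\hat p(s)\ge e^{-y}\}$, which has at most $e^y$ elements. Put $y_*=\max\{0,\log(v_D/J)\}$. Then
$$
\mathbb E[-\log\hat p(S_T)]\ge\int_0^{y_*}\left(1-Ce^{-\sqrt\lambda/2}-Ce^{(y-y_*)/2}\right)dy\ge y_*-O(1). \tag{6}
$$
Equation (2) and Lemma 12 give the lower bound on $\mathcal L(D,B)$.

For the forecast, let $\pi$ be the law of $S_{T+1}$ given the decoder's inputs. Double stochasticity bounds $\|\pi\|_\infty$ by the conditional success probability of the best guess of $S_T$. Lemma 15 with $m=1$ therefore gives $\mathbb E\|\pi\|_2^2\le\mathbb E\|\pi\|_\infty\to0$.

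Write $\varphi_s$ and $\varphi_\varnothing$ for the densities of $\mathcal N(\mu e_s,I)$ and $\mathcal N(0,I)$. The best forecast from the decoder's inputs is $\varphi_\pi=\sum_s\pi_s\varphi_s$, and
$$
\mathrm{KL}(\varphi_\pi\Vert\varphi_\varnothing)\le\chi^2(\varphi_\pi\Vert\varphi_\varnothing)=(e^{\mu^2}-1)\|\pi\|_2^2 .
$$
Its expected log loss thus improves on that of $\varphi_\varnothing$ by $o(1)$. The Bayes forecast improves on $\varphi_\varnothing$ by $\mu^2/2-I(S_{T+1};X_{T+1}\mid X_{1:T})$. This is at most $\mu^2/2$, and it equals $\mu^2/2-o(1)$ by Lemma 12. Subtracting proves the claim. $\square$

### A.3 The upper bound in Theorem 4

**Construction.** Use $D'=\min\{D,k_*\}$ layers. Put $u_0=K$. Let $L_k\ge1$ be the least power of two with $L_kB\ge\lambda u_{k-1}$, and let $u_k=V(2wL_k)$. By induction, both sequences are nonincreasing. Layer $k$ divides time into *epochs* of $L_k$ blocks, and the epochs of successive layers are nested.

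In each block, layer $k$ *probes* $B$ independent uniform sites from the list that layer $k-1$ supplies for the starting time of the block. Layer 1 uses the list of all sites. The message records which probed entries exceed $\mu/2$.

The *report* of an epoch is a pair $(\theta,x)$. Here $\theta$ is the end of the first block in which a probe fires, and $x$ is such a probe. For a time $t$ in the next epoch, including its starting time, layer $k$ supplies a list of exactly $u_k$ sites with mass at least $1-\eta$ under $P^{t-\theta}(x,\cdot)$. Such a list exists because $t-\theta\le2wL_k$. If there is no report, the layer supplies any $u_k$ sites. The output is formed from the list of layer $D'$ at time $T$, as in (3).

**Size of the list.** Put $b=B/(4\lambda w)$. If $L_k\ge2$, minimality gives $L_kB<2\lambda u_{k-1}$, so $u_k\le V(u_{k-1}/b)$. If $L_k=1$, then $u_k=1$, because $2wq\le\eta$. By Lemma 11,
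$$
u_{D'}\le v_{D'}(b)\le v_D(b/2).
$$

**Probability of error.** Let $E_{D'}$ be the epoch whose report is used at time $T$, and let $E_{k-1}$ be the epoch whose report is used throughout $E_k$. All these epochs lie within the last $2wL_1D'\le K^4$ steps. Let $R_k$ be the event that $E_k$ has a report with $x=S_\theta$, and let $R_0$ be the sure event.

The time $\theta$ is a stopping time, and $R_k$ is determined at that time. By the strong Markov property, for each fixed $t$ at which this report is used,
$$
\Pr(R_k,\ S_t\text{ is not in the list of layer }k)\le\eta. \tag{7}
$$

On $\mathcal E$, the event $R_k$ can fail in only two ways.

First, no probe in $E_k$ may land on the dot in a still block. Call a block useful if it is still and its list contains the dot. By (7) and Markov's inequality, the probability that $R_{k-1}$ holds and fewer than half the blocks are useful is at most $2(\eta+qw)$. Given the path and the lower layers, the probes are independent. If at least half the blocks are useful, all their probes miss with probability at most $\exp(-BL_k/(2u_{k-1}))\le K^{-1/2}$.

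Second, a probe may land on a visited site in a block that is not still. A block with $j\ge1$ moves visits at most $2j$ sites. Each is probed with probability at most $\min\{1,B/u_{k-1}\}$. This failure therefore has probability at most
$$
2qwL_k\min\{1,B/u_{k-1}\}\le4qw\lambda .
$$

Thus $\Pr(\mathcal E\cap R_{k-1}\cap R_k^c)=O(\lambda^{-3})$. Sum over $k\le D'=O(\lambda)$ and use (7) at time $T$. The final list misses $S_T$ with probability $O(\lambda^{-2})$. Equations (2) and (3) complete the proof of Theorem 4. $\square$

### A.4 From spread to volume growth

We use the Carne–Varopoulos bound [21]: simple random walk on a regular graph satisfies $W^j(x,y)\le2\exp(-\operatorname{dist}(x,y)^2/(2j))$ for $j\ge1$.

**Lemma 16 (Spread is the volume of a diffusive ball).** In the setting of Theorem 5, for all $t>0$,
$$
\frac15\,G\!\left(\sqrt{\frac{qt}{16\Delta\lambda}}\right)\le V(t)\le G\!\left(3\lambda^2\sqrt{qt}\right).
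$$

*Proof.* By Markov's inequality, the chain makes at most $2qt/\eta$ moves, except with probability $\eta/2$. After $j$ moves, the Carne–Varopoulos bound places it within distance $2\sqrt{j\lambda}$, except with probability $2/K\le\eta/2$. This proves the upper bound.

For the lower bound, put $r^2=qt/(16\Delta\lambda)$. We may assume $r\ge1$. Let $\mathcal A$ average a function over balls of radius $r$. Choose $x$ uniformly, $y$ uniformly in the ball around $x$, and a uniform shortest path from $x$ to $y$. This law is invariant under automorphisms. Hence the $i$th vertex of the path is uniform, conditional on the path having more than $i$ edges. Jensen's inequality and Cauchy–Schwarz along the path give
$$
\|f-\mathcal Af\|_2^2\le K\,\mathbb E(f(x)-f(y))^2\le r^2\sum_z\sum_{z'\sim z}(f(z)-f(z'))^2\le2\Delta r^2\langle f,(I-W)f\rangle .
$$
If $f$ is a probability vector, then $\|\mathcal Af\|_2^2\le1/G(r)$. If also $\|f\|_2^2>4/G(r)$, then $\|f-\mathcal Af\|_2\ge\|f\|_2/2$. Since $P$ is symmetric with spectrum in $[0,1]$,
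$$
\|Pf\|_2^2\le\langle f,Pf\rangle\le\left(1-\frac q{8\Delta r^2}\right)\|f\|_2^2=\left(1-\frac{2\lambda}t\right)\|f\|_2^2 .
$$
The norm never increases, and $\lfloor t\rfloor\ge t/2$ such steps would reduce its square to at most $1/K$. Therefore $\|P^{\lfloor t\rfloor}(x,\cdot)\|_2^2\le4/G(r)$. By Cauchy–Schwarz, a set of mass $1-\eta$ has at least $(1-\eta)^2G(r)/4\ge G(r)/5$ elements. $\square$

*Proof of Theorem 5.* For part 1, the argument $b$ in the upper bound of Theorem 4 is at least $18\lambda^4\kappa$. Put $r=3\lambda^2\sqrt{qv_k/b}$. If $r<1$, then $v_{k+1}=1$. Otherwise,
$$
v_{k+1}\le G(r)\le\kappa r^2/q\le v_k/2 .
$$
Hence $v_D=1$.

For part 2, let $r$ attain the maximum that defines $\kappa$, and put $b=\Lambda D^2B\le\kappa/\Lambda$. If $v_k\ge G(r)/5$, then
$$
qv_k/b\ge r^2\Lambda/5\ge16\Delta\lambda r^2,
$$
so Lemma 16 gives $v_{k+1}\ge G(r)/5$. By induction, $v_D\ge G(r)/5\ge\kappa/(5q)\ge\Lambda^2/5$. Both lower bounds of Theorem 4 apply. The final equivalence follows from the two parts. $\square$

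*Proof of Corollary 7.* On the torus, $G(r)\asymp\min\{n,1+r\}^d$. In part 1, both arguments $b$ in Theorem 4 equal $qn^{\beta+o(1)}$. Lemma 16 and induction give $v_k(b)=n^{dx_k+o(1)}$, which proves the limit.

If $\beta\le d-2$, every $x_k$ equals 1. Otherwise the iterates of $x\mapsto(dx-\beta)/2$ decrease from 1, and the $D$th iterate is
$$
(d/2)^D\,(1-\beta/\gamma_{d,D}).
$$
It is positive when $\beta<\gamma_{d,D}$. When $\beta>\gamma_{d,D}$, some $k<D$ has $dx_k<\beta$. Then $qv_k/b\le\eta$ for large $n$, so $v_D=1$.

In part 2, $v_k\ge K/5$ implies $qv_k/b\ge n^{2+\epsilon/2}$. The radius in the lower bound of Lemma 16 then exceeds the diameter, so $v_{k+1}\ge K/5$. Apply Theorem 4. $\square$

### A.5 Following the dot

Let $\mathcal E'$ be the event that any $\rho+1$ consecutive blocks within the last $K^4$ steps contain at most $\rho$ moves. Since $ewq\le\sqrt q$,
$$
\Pr(\mathcal E'^c)\le K^4\binom{(\rho+1)w}{\rho+1}q^{\rho+1}\le K^4(ewq)^{\rho+1}\le K^{-2}.
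$$
On $\mathcal E'$, a run of blocks that are not still has length at most $\rho$. The dot therefore makes at most $\rho$ moves between one still block and the next.

*Proof of Theorem 6.* Fix a site $o$. The recurrence stores an anchor site, the time modulo $w$, and a counter for $o$ and for each site within distance $\rho$ of the anchor. If any of these sites fires in a block, the anchor moves to one that fired. The output list consists of the anchor. This takes $O(\lambda+G(\rho)\log\lambda)$ bits. The stated estimates follow from $G(\rho)\le\Delta^{\rho+1}$ and, on tori, from $G(\rho)\le(2\rho+1)^d$.

Simple random walk on a connected graph with $K$ vertices and $E$ edges has expected hitting times at most $2EK$ [24]. The hidden chain thus reaches $o$ in expected time at most $\Delta K^2/q\le\Delta K^3$. From any state, with probability at least $1/2$, it reaches $o$ and remains there for $2w$ steps within the next $5\Delta K^3$ steps. Except with probability $2^{-\lfloor K/(5\Delta)\rfloor}$, the last $K^4$ steps therefore contain a still block at $o$.

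Work on $\mathcal E\cap\mathcal E'$. At the end of that block the anchor is correct. Suppose it is correct at the end of some still block. Until the next still block, it moves only to sites visited in between, so it stays within distance $\rho$ of the dot. It is then correct at the end of the next still block. By induction, the anchor equals $S_T$ unless the dot moves in the last $2w$ steps. The error probability is $O(qw)$, and (3) gives the result. $\square$

*Proof of Proposition 8.* If $D<\lambda$, then $B\ge C\lambda^5qK$, so $v_1=1$ in the upper bound of Theorem 4. We may therefore assume $\lambda\le D\le K^2$, discarding layers if necessary.

In each block, each layer probes $\lfloor B/2\rfloor$ independent uniform sites. It also probes the ball of radius $\rho$ around the probe of the lower layers that fired most recently in earlier blocks. The output is the most recent probe to fire in any layer.

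Consider the last $\lfloor D/(16q)\rfloor$ steps. Except with probability $(e/4)^{D/4}=K^{-\Omega(1)}$, they contain fewer than $D/4$ moves, and hence at least $D/(32qw)$ still blocks. The uniform probes of the first $\lceil D/2\rceil$ layers then miss the dot in all these blocks with probability at most $\exp(-D^2B/(192qwK))\le1/K$.

Call a maximal run of still blocks a *rest*. On $\mathcal E\cap\mathcal E'$, if one of the first $k$ layers finds the dot during a rest, then layer $k+1$ finds it in the first block of the next rest. Fewer than $D/4$ rests remain, so some layer finds it during the last one. The output is then correct unless the dot moves in the last $2w$ steps. Apply (3). $\square$

*Proof of Proposition 9.* The upper bound for one layer follows from $v_1=1$. A recurrence can test $\lceil\lambda^4qK\rceil$ sites per block in cyclic order and retain the last one that fired. A cycle takes $O(1/(\lambda^3q))$ steps, so the error probability is $O(\lambda^{-3})$ and (3) applies.

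If $qt\ge2$, a set of $v$ sites has mass at most $e^{-1}+v/K$ under $P^{\lfloor t\rfloor}(x,\cdot)$, so $V(t)\ge K/2$. For $b\le qK/4$, induction gives $v_D(b)\ge K/2$. This proves the lower bound for stacks.

For a recurrence, condition on the last move occurring at time $a+1$ and on everything up to time $a$. Except with probability $2/K$, such a move exists with $T-a\le\lambda/q$. The final site is uniform on $K-1$ sites. Use conditioned frames after time $a$. Let $\mathbb P_s$ and $\mathbb P_\varnothing$ be the laws of $h_{a+1:T}$ when those frames have laws $\nu_s$ and $\nu_\varnothing$, respectively.

Apply the chain rule, and then Lemma 14 to the cells $\{x:f(h_{t-1},x)=h_t\}$. This gives
$$
\frac1{K-1}\sum_s\mathrm{KL}(\mathbb P_\varnothing\Vert\mathbb P_s)\le\frac{\lambda\Gamma^3B}{q(K-1)}\le e^{-2\sqrt\lambda}.
$$
By Pinsker's inequality, a list of $m$ sites contains $S_T$ with probability at most $m/(K-1)+O(e^{-\sqrt\lambda})$. Conclude as in (6). $\square$

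### A.6 Proof of the transfer to linear RNNs

*Proof of Proposition 10.* For part 1, the updates of layer $\ell$ during frame $t$ compose to one affine map. This map is determined by $X_t$ and by the lower states at the start of the frame. Round its entries to multiples of $2^{-p}$, send it as $M_t^\ell$, and use the rounded map to advance the layer to the next frame. The lower states at the start of each frame are then functions of $M^{<\ell}$, so this defines a stack.

Let $\delta_\ell$ be the largest state error in the first $\ell$ layers, with $\delta_0=0$. While errors are at most 1, regularity bounds all states by $K^{O(1)}$. Each token then introduces an error of at most $K^{O(1)}(\delta_{\ell-1}+2^{-p})$ into layer $\ell$, and later transitions amplify it by at most $K^{O(1)}$. Summing over the $KT$ tokens gives
$$
\delta_\ell\le K^{O(1)}(\delta_{\ell-1}+2^{-p}).
$$
Some $p=O(D\lambda)$ therefore keeps all state errors below 1 and all logit errors below $1/K$. The loss changes by at most $2/K$. The affine map has $N^2+N$ entries, or $Nm+N$ in the block diagonal case, and each takes $O(D\lambda)$ bits.

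For part 2, fix a seed in Section A.3 whose loss is at most the average. For each of the $B$ probes of a layer, keep a control value $c$ and two registers $y,y'$ of $O(\lambda)$ bits. The control holds the count in the current block and a flag recording whether the probe has fired in the current epoch. The registers hold the time and site of its first firing in the current and previous epochs. Together, the registers $y'$ determine the report.

Given the token and the lower states, one step updates $c$. According to the value of $c$, it also keeps, copies, or overwrites each register. This step acts on $e_c\otimes(1,y,y')$ by a matrix of size $O(\lambda^2)$ with entries in $\{0,1\}$, and matrices of this form are closed under multiplication. Extend the coefficients from binary lower states to all real ones by Lipschitz convex interpolation. Every product then has entries in $[0,1]$. The logits are bounded by $2\lambda$ and extend in the same way, so the network is regular.

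For the diagonal version, use three layers for each layer of the stack. The first holds the counts in the block. The second holds the number of firings of each probe in the epoch. The third adds an integer label for the first firing to one of two registers, which are used in alternate epochs. Each state is a running sum that is reset at fixed times, so the transitions are diagonal with entries in $\{0,1\}$. All states are polynomially bounded integers, so the coefficient maps and the logits have extensions with polynomial bounds and Lipschitz constants. $\square$
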